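# Online Influence Maximization in the Linear Threshold Model with a Standard Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online influence maximization under the linear threshold model, where the learner sees only which nodes become active and when. Square-root regret has so far required a *pair oracle*, which optimizes jointly over seed sets and a confidence region and has no known efficient implementation on general graphs. With a standard offline oracle, the best known rate was $T^{2/3}$. We show that a standard oracle suffices. On any graph with $n$ nodes and at most $m\ge n$ edges, our polynomial-time reduction has approximation regret $\tilde O(n^{3/2}m\sqrt T)$, with no assumption on the weights. In the worst case, this also improves the previous pair-oracle bound by a factor $n$. With a pair oracle, our analysis gains a factor $n^2$.

## 1 Introduction

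A company that advertises through a social network recruits a few users, called *seeds*, and relies on word of mouth to reach the others. The expected number of users reached is the *spread*, and choosing the seeds is the problem of *influence maximization* (IM; Kempe et al., 2003). In the *linear threshold* (LT) model, a user adopts the product once the combined weight of her adopting neighbors passes a random threshold.

These weights are rarely known. In *online influence maximization* (OIM), a learner runs $T$ campaigns and learns from their outcomes. Since adoption under LT is caused by a group of neighbors, the natural feedback is at the *node level*: the learner sees who adopts and when, but not because of whom.

This feedback is hard to combine with offline IM algorithms. If two neighbors of a user always adopt together, only the sum of their weights is learned. Confidence regions are then thin ellipsoids, and no point of such a region is optimistic for all seed sets at once. Existing $\sqrt T$ algorithms assume an oracle that searches over seed sets and ellipsoids simultaneously. Zhang et al. (2022) ask whether a standard oracle, which receives a single weight vector, is enough. We answer this question positively for LT.

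### 1.1 Related work on IM

Under LT and under the *independent cascade* (IC) model, the spread is monotone and submodular. Maximizing it under a cardinality constraint is NP-hard, and greedy selection achieves a ratio $1-1/e-\varepsilon$ (Kempe et al., 2003). Faster algorithms are given by Borgs et al. (2014) and Tang et al. (2015). We treat the offline algorithm as a black box.

### 1.2 Related work on OIM

For IC with edge-level feedback, upper confidence bounds on individual edges can be passed to a standard oracle (Chen et al., 2013; Wang and Chen, 2017; Wen et al., 2017). Node-level feedback was proposed by Vaswani et al. (2015). For LT, Li et al. (2020) obtain worst-case regret $\tilde O(n^{9/2}\sqrt T)$ with a pair oracle, and $O(\mathrm{poly}(m)T^{2/3})$ with a standard oracle. Zhang et al. (2022) treat IC with a pair oracle. Their revised version withdraws an earlier claim about standard oracles and lists the question as open.

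General reductions do not settle it. The bandit algorithms of Kakade et al. (2009) and Hazan et al. (2018) for linear problems with an approximation oracle have regret of order $T^{2/3}$. Reductions for adaptive stochastic optimization assume that probed variables are observed, possibly through thresholds on an ordered domain (Agarwal et al., 2024; Harada et al., 2026; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026).

Our starting point is Perrault et al. (2020), who also face a confidence ellipsoid over which the spread cannot readily be maximized. Their setting is IC with edge-level feedback. They replace the optimistic spread by a larger one that the offline algorithm can still handle. This inflates the confidence bonus but preserves the approximation ratio. Their sharpest bonus, $\mathrm{Bonus}_4$, is the expectation of a Euclidean norm over the realized cascade, and they force some seeds to control lower-order errors. We use all three ideas.

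### 1.3 Our contributions

The table shows worst-case bounds for LT with node-level feedback.

| Oracle | Li et al. (2020) | This paper |
|---|---|---|
| Standard | $O(\mathrm{poly}(n)\,T^{2/3})$ | $\tilde O(n^{7/2}\sqrt T)$ |
| Pair | $\tilde O(n^{9/2}\sqrt T)$ | $\tilde O(n^{5/2}\sqrt T)$ |

The bonuses of Perrault et al. are submodular because their ellipsoid is diagonal, which ours is not. We instead build an optimistic spread as the maximum of finitely many LT spreads, and give each of them to the oracle (Proposition 3). We control its excess by a one-sided smoothness inequality whose right-hand side has the form of $\mathrm{Bonus}_4$ (Proposition 4).

Several other ingredients have precedents. Enlarging an ellipsoid for tractability appears in Dani et al. (2008). Inflated random perturbations come from linear Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017), and keeping the best of several samples from Agrawal and Jia (2017). Our ellipsoids combine the mixture argument of Cover (1991), the likelihood midpoint argument (van de Geer, 1993), and variance-dependent weights as in Zhou et al. (2021). The determinant potential and the rare updates follow Abbasi-Yadkori et al. (2011).

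## 2 Problem definition

Let $G=(V,E)$ be a known directed graph without self-loops. Set $n=|V|\ge2$ and $m=\max(|E|,n)$. Node $v$ has in-neighborhood $\Gamma_v$ and in-degree $d_v$. Its weight vector belongs to
$$\mathcal W_v=\Big\{w_v\in\mathbb R_+^{\Gamma_v}:\sum_u w_{uv}\le1\Big\},$$
and we let $\mathcal W=\prod_v\mathcal W_v$. Nodes with $d_v=0$ have no parameter and are omitted from all estimation steps.

We identify any $w_v\in\mathbb R^{\Gamma_v}$ with a signed measure of total mass one on $\Gamma_v^+=\Gamma_v\cup\{0\}$. The extra symbol $0$ receives the *slack* $w_v(0)=1-\sum_uw_{uv}$. The norm $\|\cdot\|_1$ is always taken on $\Gamma_v^+$. For $C\subset\Gamma_v^+$, let $a_C\in\mathbb R^{\Gamma_v}$ be the incidence vector of $C$ if $0\notin C$, and minus the incidence vector of $\Gamma_v\setminus C$ otherwise. Then
$$w_v(C)-w'_v(C)=\langle a_C,w_v-w_v'\rangle .$$
We write $\|x\|_M^2=x^\top Mx$, and $\lesssim$ hides absolute constants.

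### 2.1 Linear threshold cascades

Given seeds $A_0=S$, every node draws an independent uniform threshold in $[0,1]$. An inactive node $v$ joins $A_{\tau+1}\supset A_\tau$ when $w_v(\Gamma_v\cap A_\tau)$ reaches its threshold. The sequence $(A_\tau)$ is the *cascade*, and the spread is $\sigma(S;w)=\mathbb E_w|A_\infty|$.

**Fact 1** (Kempe et al., 2003). *Let every node independently draw a parent $Z_v\in\Gamma_v^+$ with law $w_v$. The sequence defined by $A_0=S$ and $A_{\tau+1}=A_\tau\cup\{v:Z_v\in A_\tau\}$ has the law of the cascade.*

Thus $\sigma(S;w)$ is affine in each $w_v$ separately. Coupling the parents gives, for $w,w'\in\mathcal W$,
$$|\sigma(S;w)-\sigma(S;w')|\le\frac n2\sum_v\|w_v-w_v'\|_1.\tag{1}$$

A cascade reveals a *cell* $C_v$ containing $Z_v$. With $A_{-1}=\emptyset$,
$$C_v=\begin{cases}\Gamma_v^+&\text{if }v\in S,\\ \Gamma_v\cap(A_\tau\setminus A_{\tau-1})&\text{if }v\in A_{\tau+1}\setminus A_\tau\text{ with }\tau\ge0,\\ \Gamma_v^+\setminus A_\infty&\text{if }v\notin A_\infty.\end{cases}$$
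A given cascade occurs exactly when every parent lies in its cell. The rectangles $\prod_vC_v$ therefore partition $\prod_v\Gamma_v^+$, and a cascade has probability $\prod_vw_v(C_v)$. Replacing $w_v$ in this product by a nonnegative measure $h$ and summing over cascades gives
$$\mathbb E_w\big[h(C_v)/w_v(C_v)\big]\le h(\Gamma_v^+).\tag{2}$$

### 2.2 Performance metric

Let $\mathcal S$ be a family of feasible seed sets that contains all singletons, for instance the sets of size at most $k$. A *standard $(\alpha,\beta)$-oracle*, with $\alpha,\beta\in(0,1]$, receives $w\in\mathcal W$ and returns $S\in\mathcal S$. On each call, with probability at least $\beta$,
$$\sigma(S;w)\ge\alpha\max_{S'\in\mathcal S}\sigma(S';w).$$

The true weights $w^\star\in\mathcal W$ are unknown. In round $t$, the learner selects $S_t\in\mathcal S$ and observes a fresh cascade. Let $S^\star$ be optimal for $w^\star$, with spread $\sigma^\star$. The approximation regret is
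$$R_{T,\alpha}=\mathbb E\sum_{t=1}^T\big(\alpha\sigma^\star-\sigma(S_t;w^\star)\big).$$
A bound on $R_{T,\alpha}$ also bounds the $\alpha\beta$-scaled regret of Li et al. (2020). The benchmark uses the oracle's own ratio, and $\alpha=1$ is allowed. Estimation errors therefore cannot be absorbed into the approximation factor.

### 2.3 Justification for the target rate

The usual two-point argument, given in Appendix A, shows that the exponent $1/2$ cannot be lowered in general.

**Proposition 1.** *For every $n=4h+2$ with $h\ge1$, there is a graph on $n$ nodes with the following property. If $\mathcal S$ is the family of singletons, then for every $T$ and every learner, some $w^\star$ gives $R_{T,1}\ge(n-2)\sqrt T/20$.*

## 3 Algorithm for LT with node-level feedback

### 3.1 Setting

We assume that $T\ge2$ is known, and set
$$\ell=10\log(mT/\beta),\qquad \eta=m\sqrt{n/T},\qquad N=\lceil m^2/\eta\rceil,\qquad r_v=8\sqrt{d_v\ell}.$$
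If $\eta>1/2$, every policy meets our regret bound, so we assume $\eta\le1/2$.

The learner first plays each singleton $N$ times. These *forced rounds* number $nN\le2\eta T\le T$. Let $\bar w_{uv}$ be the fraction of rounds with seed $u$ in which $v\in A_1$. Define
$$\mathcal I_{uv}=\Big\{x\ge0:|\sqrt x-\sqrt{\bar w_{uv}}|\le\sqrt{\ell/N}\Big\},\qquad c_{uv}=\max\mathcal I_{uv}.$$
From now on, $t=1,2,\dots$ indexes the remaining rounds.

### 3.2 Confidence ellipsoids

For each node, the learner maintains a polytope and a matrix, initially
$$K_{v,1}=\mathcal W_v\cap\prod_u\mathcal I_{uv},\qquad M_{v,1}=\mathrm{diag}(N/c_{uv})_{u\in\Gamma_v}.$$
The estimate $\hat w_{v,t}\in K_{v,t}$ maximizes the concave function
$$L_{v,t}(w)=\sum_{s<t}\log w(C_{v,s})$$
up to an additive error of $1$. If $K_{v,t}$ contains no point of finite value, we take $\hat w_{v,t}=0$. After observing $C=C_{v,t}$, the learner sets
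$$\begin{aligned}\omega_{v,t}&=\hat w_{v,t}(C)+r_v\|a_C\|_{M_{v,t}^{-1}},& x_{v,t}&=a_C/\omega_{v,t},\\ K_{v,t+1}&=K_{v,t}\cap\{w:w(C)\le\omega_{v,t}\},& M_{v,t+1}&=M_{v,t}+x_{v,t}x_{v,t}^\top.\end{aligned}\tag{3}$$
We always have $\omega_{v,t}>0$ and $\|x_{v,t}\|_{M_{v,t}^{-1}}\le1$.

**Proposition 2.** *With probability $1-O(1/T)$, every $w^\star_{uv}$ lies in $\mathcal I_{uv}$, and for all $v$ and $t$,*
$$\|\hat w_{v,t}-w_v^\star\|_{M_{v,t}}\le r_v,\tag{4}$$
$$\sum_{s<t}\|x_{v,s}\|^2_{M_{v,s}^{-1}}\le2\log\frac{\det M_{v,t}}{\det M_{v,1}}\lesssim d_v\ell.\tag{5}$$

The proof is in Appendix B.

### 3.3 Optimistic spreads that the oracle can maximize

Suppose we could draw the vectors $w_v$ independently with means $w_v^\star$. The expected spread of $S^\star$ would then be $\sigma^\star$, so the best of many draws would be nearly optimistic. We cannot sample from such a law without knowing $w^\star$. It is enough, however, to sample from one within bounded $\chi^2$-divergence of it.

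The draws must also be valid LT weights. Negative edge weights can be repaired at a cost of order $1/N$, up to polynomial factors, because the forced rounds estimate small weights very accurately. The slack is only known to order $1/\sqrt N$, and repairing it in the same way would lead to regret $T^{2/3}$. We therefore perturb the slack by rare, long jumps in one direction.

Drop the index $t$, and let $\mathbf 1$ be the all-ones vector. Complete
$$f_{v,1}=-M_v^{-1}\mathbf 1/\|\mathbf 1\|_{M_v^{-1}}$$
to an $M_v$-orthonormal basis $f_{v,1},\dots,f_{v,d_v}$. A unit move along $f_{v,1}$ increases the slack by $\|\mathbf 1\|_{M_v^{-1}}$. The other basis vectors leave it unchanged. Set
$$\pi_v=\frac14\Big(\frac{d_v}m+\frac1n\Big),\qquad h_v=\min\Big(r_v,\frac{\hat w_v(0)}{\|\mathbf 1\|_{M_v^{-1}}}\Big).$$
A *candidate* is the random vector
$$\tilde w_v=\hat w_v+\Big(\frac{2r_vJ_v}{\pi_v}-h_v\Big)f_{v,1}+\frac{r_v}{\sqrt{\pi_v}}\sum_{j=2}^{d_v}\epsilon_{v,j}f_{v,j},\tag{6}$$
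where $J_v\sim\mathrm{Bernoulli}(\pi_v)$, the $\epsilon_{v,j}$ are uniform signs, and all are independent. Its slack is nonnegative. Let $w_v^+\in\mathcal W_v$ be the positive part of the signed measure $\tilde w_v$, normalized to mass one.

For the analysis, define
$$\rho_v=\|\tilde w_v-w_v^\star\|_{M_v},\qquad\kappa_v=\sum_{u\in\Gamma_v}\max\big(0,\,|\tilde w_{uv}-w^\star_{uv}|-w^\star_{uv}\big).$$

**Proposition 3.** *Suppose that all intervals $\mathcal I_{uv}$ contain the true weights and that (4) holds. Then:*

1. *Every candidate satisfies $\rho_v^2\lesssim\ell m(d_v+nJ_v)$.*
2. *Every vector $\tilde w_v$ with nonnegative slack satisfies $\|w_v^+-\tilde w_v\|_1\le2\kappa_v$ and $\kappa_v\le(4\ell d_v+\rho_v^2)/N$.*
3. *With probability at least $\eta^2/5$, a candidate satisfies $\sigma(S^\star;w^+)\ge\sigma^\star-O(n\ell\eta)$.*

Appendix C contains the proof.

### 3.4 Algorithm design

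> **Algorithm 1**
>
> Play the forced rounds and initialize $K_{v,1}$ and $M_{v,1}$. In each remaining round $t$:
>
> 1. Compute the estimates $\hat w_{v,t}$.
> 2. If $t=1$, or if some $\det M_{v,t}$ has more than doubled since the current epoch began, start a new epoch:
>    - Draw $\lceil5\ell/(\beta\eta^2)\rceil$ independent candidates from (6).
>    - For each, call the oracle on $w^+$ to obtain a set $S$.
>    - Estimate each $\sigma(S;w^+)$ from $\lceil\ell/\eta^2\rceil$ simulated cascades.
>    - Keep the set with the largest estimate.
> 3. Play the kept set, observe the cascade, and apply (3).

### 3.5 Regret bound for Algorithm 1

**Theorem 1.** *For every graph, every $w^\star\in\mathcal W$ and every standard $(\alpha,\beta)$-oracle, Algorithm 1 satisfies*
$$R_{T,\alpha}=O\big(n^{3/2}m\sqrt T\,\log^3(mT/\beta)\big).$$
*With probability $1-O(1/T)$, it makes $O(\ell^2T/(\beta nm))$ oracle calls in total.*

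We prove this in Appendix E. Apart from oracle calls, the algorithm uses only linear algebra, cascade simulation and approximate concave maximization over explicit polytopes. Its arithmetic cost is polynomial in $n$, $T$ and $1/\beta$.

## 4 A bonus with the expectation outside the square root

Theorem 1 requires a bound on how much a candidate overestimates the spread of the set that is played. For $w,w'\in\mathcal W$, define
$$Y_v=\min\Big(1,\frac{w_v'(C_v)}{w_v(C_v)}-1\Big),\qquad\mathrm{Bonus}(S;w,w')=\mathbb E_w\sqrt{\sum_vY_v^2},$$
where the cells come from a cascade started at $S$.

**Proposition 4** (One-sided smoothness). *Let $w,w'\in\mathcal W$ satisfy $w'_{uv}\le2w_{uv}$ on every edge. For all $S$ and all $\zeta\in(0,1)$,*
$$\sigma(S;w')-\sigma(S;w)\le n\zeta+n\big(2+12\log(1/\zeta)\big)\,\mathrm{Bonus}(S;w,w').$$

Because the expectation is outside the root, (2) shows that an $\ell_1$ change of size $\kappa$ in $w'$ changes the bonus by at most $\kappa$. With the expectation inside, the change could be of order $\sqrt\kappa$. Repairing the candidates would then be too expensive.

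The inequality cannot be made two-sided. Consider a path seeded at its first node, with all weights equal to $1$ under $w$ and to $1-z$ under $w'$. For small $z$, the spreads differ by about $n^2z/2$, while the bonus is at most $z\sqrt n$.

The proof, in Appendix D, relies on the following inequality.

**Fact 2** (Differential subordination; Burkholder, 1991). *Let $(F_j)$ and $(G_j)$ be Hilbert-space-valued martingales for the same filtration. Suppose $G_0=0$ and $\|G_j-G_{j-1}\|\le\|F_j-F_{j-1}\|$ for all $j\ge1$. Then, for every $a>0$,*
$$\mathbb P\Big(\sup_j\|G_j\|\ge a\Big)\le\frac2a\sup_j\mathbb E\|F_j\|.$$

## 5 Improvement using a pair oracle

An $(\alpha,\beta)$-*pair oracle* receives the region
$$\mathcal C=\{w\in\mathcal W:\|w_v-\hat w_v\|_{M_v}\le r_v\text{ for all }v\}.$$
It returns $(S,\tilde w)\in\mathcal S\times\mathcal C$ whose spread is, with probability at least $\beta$, at least $\alpha$ times the maximum over $\mathcal S\times\mathcal C$.

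Such an oracle removes the need for inflation. We modify Algorithm 1 by taking $\eta=\sqrt{nm/T}$ and $N=\lceil m/\eta\rceil$. In each epoch, the pairs to be evaluated come from $\lceil\ell/\beta\rceil$ calls to the pair oracle.

**Theorem 2.** *The modified algorithm satisfies*
$$R_{T,\alpha}=O\big(n^{3/2}\sqrt{mT}\,\log^2(mT/\beta)\big).$$

The proof is in Appendix F.

## 6 Discussion and future work

Any offline algorithm for IM under LT yields an online algorithm with the same approximation ratio and $\tilde O(\sqrt T)$ regret from node-level feedback. This settles the dependence on the horizon up to logarithms.

The dependence on the graph remains open, since there is a polynomial gap between Proposition 1 and our upper bounds. Our comparison with Li et al. (2020) concerns the worst case, and their topology-dependent bound may be smaller on particular graphs. Our running time is also polynomial in $T$, so it does not meet the stricter per-round efficiency criterion of Perrault et al. (2020).

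Two further questions concern the method. The forced rounds prevent a logarithmic gap-dependent bound, which might be recovered by choosing their number adaptively. Proposition 3 uses that the spread is affine in the incoming weights of each node, so it does not directly apply to IC.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abeille, M. and Lazaric, A. (2017). Linear Thompson sampling revisited. *AISTATS*.

Agarwal, A., Ghuge, R., Nagarajan, V., and Zhuo, Z. (2024). Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.

Agrawal, S. and Jia, R. (2017). Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. *NeurIPS*.

Borgs, C., Brautbar, M., Chayes, J., and Lucier, B. (2014). Maximizing social influence in nearly optimal time. *SODA*.

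Burkholder, D. L. (1991). Explorations in martingale theory and its applications. *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464.

Chen, W., Wang, Y., and Yuan, Y. (2013). Combinatorial multi-armed bandit: General framework and applications. *ICML*.

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, 1(1).

Dani, V., Hayes, T. P., and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. *COLT*.

Harada, T., Kawase, Y., and Sumita, H. (2026). Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739.

Hazan, E., Hu, W., Li, Y., and Li, Z. (2018). Online improper learning with an approximation oracle. *NeurIPS*.

Hu, T. and Ghuge, R. (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Kakade, S. M., Kalai, A. T., and Ligett, K. (2009). Playing games with approximation algorithms. *SIAM Journal on Computing*, 39(3).

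Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. *KDD*.

Li, S., Kong, F., Tang, K., Li, Q., and Chen, W. (2020). Online influence maximization under linear threshold model. *NeurIPS*. arXiv:2011.06378.

Perrault, P., Healey, J., Wen, Z., and Valko, M. (2020). Budgeted online influence maximization. *ICML*. arXiv:2604.19672.

Tang, Y., Shi, Y., and Xiao, X. (2015). Influence maximization in near-linear time: A martingale approach. *SIGMOD*.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 21(1).

Vaswani, S., Lakshmanan, L. V. S., and Schmidt, M. (2015). Influence maximization with bandits. *NIPS Workshop on Networks in the Social and Information Sciences*.

Wang, Q. and Chen, W. (2017). Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*.

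Wen, Z., Kveton, B., Valko, M., and Vaswani, S. (2017). Online influence maximization under independent cascade model with semi-bandit feedback. *NeurIPS*.

Zhang, Z., Chen, W., Sun, X., and Zhang, J. (2022). Online influence maximization under the independent cascade model with node-level feedback. arXiv:2109.06077, revised version of an AAAI 2022 paper.

Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

Zhuo, Z. and Nagarajan, V. (2026). Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

## A Proof of Proposition 1

Take four hubs, each pointing with weight $1$ to its own $h-1$ leaves. Two further nodes $a,b$ point to every hub. Their weights are $(1/2+\varepsilon,1/2-\varepsilon)$ in the first instance and are swapped in the second, where $\varepsilon=1/(8\sqrt T)$. The better of $a,b$ has spread $1+2h+4h\varepsilon$. Every other seed loses at least $8h\varepsilon$.

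Even if all parents are revealed, the Kullback–Leibler divergence between the two instances over $T$ rounds is at most
$$4T\cdot2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{128}{3}T\varepsilon^2=\frac23.$$
By Pinsker's inequality, the two probabilities of playing a suboptimal seed in a given round sum to at least $1-1/\sqrt3>2/5$. One instance therefore has regret at least $8h\varepsilon T/5=h\sqrt T/5$. ∎

## B Proof of Proposition 2

We use three events.

**Initial intervals.** The variable $N\bar w_{uv}$ is binomial with parameters $N$ and $w^\star_{uv}$. Chernoff's bound and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ show that all intervals contain the true weights, except with probability $2me^{-\ell}$. Any $x,y\in\mathcal I_{uv}$ satisfy $|x-y|\le4\sqrt{c_{uv}\ell/N}$. Hence
$$\|w-w'\|^2_{M_{v,1}}\le16d_v\ell\qquad\text{for all }w,w'\in K_{v,1}.\tag{7}$$

**Likelihood ratios.** By (2), for each fixed $w\in\mathcal W_v$, the process
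$$\Lambda_t(w)=\prod_{s<t}\frac{w(C_{v,s})}{w_v^\star(C_{v,s})}$$
is a nonnegative supermartingale starting at $1$. So is its average over a uniform $w\in\mathcal W_v$. By Ville's inequality, these averages stay below $e^\ell$ for all $v,t$, except with probability $ne^{-\ell}$.

For any $w\in\mathcal W_v$, the set $(1-1/T)w+\mathcal W_v/T$ has relative volume $T^{-d_v}$. On this set, $\Lambda_t$ is at least $(1-1/T)^T\Lambda_t(w)\ge\Lambda_t(w)/4$. Therefore
$$\sup_{w\in\mathcal W_v}\log\Lambda_t(w)\le\ell+\log4+d_v\log T\le2d_v\ell.\tag{8}$$

**Rare cells.** Since $w_v^\star(C_v)\ge w_v^\star(Z_v)$, we have $\mathbb P(w^\star_v(C_v)<x)\le(d_v+1)x$. Thus all observed cells have true mass at least $1/(mT^2)$, except with probability $2/T$.

Assume the three events. We prove by induction on $t$ that $w_v^\star\in K_{v,t}$ and that (4) holds. The inclusion is true for $t=1$. Given the inclusion at time $t$, let
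$$X_s=\frac{\hat w_{v,t}(C_{v,s})}{w_v^\star(C_{v,s})}-1,\qquad s<t.$$
Approximate optimality of $\hat w_{v,t}$ gives $\sum_s\log(1+X_s)\ge-1$. Applying (8) to the midpoint of $\hat w_{v,t}$ and $w_v^\star$ gives $\sum_s\log(1+X_s/2)\le2d_v\ell$. For every $X>-1$,
$$2\log(1+X/2)-\log(1+X)=\log\Big(1+\frac{X^2}{4(1+X)}\Big)\ge\frac{\min(1,X^2)}9.$$
It follows that $\sum_s\min(1,X_s^2)\le9(4d_v\ell+1)\le45d_v\ell$.

Both $\hat w_{v,t}(C_{v,s})$ and $w_v^\star(C_{v,s})$ lie in $[0,\omega_{v,s}]$. Hence
$$\langle x_{v,s},\hat w_{v,t}-w_v^\star\rangle^2\le\min(1,X_s^2).$$
Summing and adding (7) yields $\|\hat w_{v,t}-w^\star_v\|^2_{M_{v,t}}\le61d_v\ell\le r_v^2$, which is (4). By Cauchy–Schwarz, whichever cell $C$ is observed next,
$$w_v^\star(C)\le\omega_{v,t}\le w_v^\star(C)+2r_v\|a_C\|_{M_{v,t}^{-1}}.\tag{9}$$
In particular $w_v^\star\in K_{v,t+1}$, which completes the induction.

Update $s$ multiplies the determinant by $1+\|x_{v,s}\|^2_{M_{v,s}^{-1}}$. Since $y\le2\log(1+y)$ on $[0,1]$, the first inequality of (5) follows. By (9) and the third event, $\|x_{v,s}\|_2^2\le d_vm^2T^4$. Also, $M_{v,1}^{-1}\preceq(2+2\ell)I$. The arithmetic–geometric mean inequality then gives
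$$\log\frac{\det M_{v,t}}{\det M_{v,1}}\le d_v\log\big(1+(2+2\ell)m^2T^5\big)\lesssim d_v\ell.\qquad∎$$

## C Proof of Proposition 3

**Part 1.** By (4) and (6),
$$\rho_v\le2r_v+2r_vJ_v/\pi_v+r_v\sqrt{d_v/\pi_v}.$$
The claim follows from $r_v^2=64d_v\ell$, $d_v/\pi_v\le4m$ and $1/\pi_v\le4n$.

**Part 2.** Let $\nu_v$ be the negative mass of $\tilde w_v$. Its slack is nonnegative, so $\nu_v\le\kappa_v$. Removing the negative part and then normalizing each move the measure by $\nu_v$ in $\ell_1$. This proves the first inequality.

Since $w_{uv}^\star\in\mathcal I_{uv}$,
$$c_{uv}\le\big(\sqrt{w^\star_{uv}}+2\sqrt{\ell/N}\big)^2\le2w^\star_{uv}+8\ell/N.$$
With $\delta=\tilde w-w^\star$, we obtain
$$|\delta_{uv}|\le\frac{c_{uv}}2+\frac{\delta_{uv}^2}{2c_{uv}}\le w^\star_{uv}+\frac{4\ell}N+\frac{\delta_{uv}^2}{2c_{uv}}.$$
Since $M_v\succeq M_{v,1}$, we have $\sum_u\delta_{uv}^2/c_{uv}\le\rho_v^2/N$. The second inequality follows.

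**Part 3.** Write $w_v^\star=\hat w_v+\sum_j\theta_{v,j}f_{v,j}$. By (4), $\sum_j\theta_{v,j}^2\le r_v^2$. Because $w^\star_v$ has nonnegative slack, we also have $\theta_{v,1}\ge-h_v$. Thus
$$s_v=\frac{\theta_{v,1}+h_v}{2r_v}\in[0,1].$$

Let $\mathsf P$ be the law of the variables in (6). Let $\mathsf P^\star$ be the product law under which $J_v$ has mean $\pi_vs_v$ and $\epsilon_{v,j}$ has mean $\theta_{v,j}\sqrt{\pi_v}/r_v$. Then $\mathsf E^\star\tilde w_v=w_v^\star$.

We have $\pi_v\le1/2$ and $\sum_v\pi_v\le1/2$. Therefore
$$\mathsf E\Big[\Big(\frac{d\mathsf P^\star}{d\mathsf P}\Big)^2\Big]=\prod_v\Big[\Big(1+\frac{\pi_v(1-s_v)^2}{1-\pi_v}\Big)\prod_{j\ge2}\Big(1+\frac{\pi_v\theta_{v,j}^2}{r_v^2}\Big)\Big]\le e^{3\sum_v\pi_v}<5.\tag{10}$$

Under $\mathsf P^\star$, the vectors $w_v^+$ are independent. The spread is affine in each of them, so
$$\mathsf E^\star\sigma(S^\star;w^+)=\sigma(S^\star;\mathsf E^\star w^+).$$
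Call this value $A$. By Part 2, $\|\mathsf E^\star w_v^+-w_v^\star\|_1\le2\mathsf E^\star\kappa_v$. Combining (1) with Parts 1 and 2 gives
$$\sigma^\star-A\le n\sum_v\mathsf E^\star\kappa_v\lesssim\frac{n\ell m}N\sum_v(d_v+n\pi_v)\lesssim n\ell\eta.$$

A random variable in $[0,n]$ with mean $A$ is at least $A-n\eta$ with probability at least $\eta$. So the event $\mathcal A=\{\sigma(S^\star;w^+)\ge A-n\eta\}$ satisfies $\mathsf P^\star(\mathcal A)\ge\eta$. Cauchy–Schwarz and (10) give $\mathsf P^\star(\mathcal A)^2\le5\mathsf P(\mathcal A)$, which proves the claim. ∎

## D Proof of Proposition 4

Write $\mu=\mathrm{Bonus}(S;w,w')=\mathbb E_w\|Y\|_2$.

**Revealing the cascade.** At each step $\tau$, go through the nodes $v\notin A_\tau$ in a fixed order. If $B=\Gamma_v\cap(A_\tau\setminus A_{\tau-1})$ is nonempty, ask whether $Z_v\in B$. There are at most $|E|$ queries, and we pad the sequence with trivial ones.

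The answers so far define a *state*, which is a rectangle $\prod_vD_v$ of possible parents. At the end, $D_v=C_v$. The next query is answered positively with probability
$$p=\frac{w_v(B)}{w_v(D_v)}\ \text{ under }w,\qquad p'=\frac{w'_v(B)}{w'_v(D_v)}\ \text{ under }w'.$$

Let $P$ be the law of the answers under $w$. Let $U_j\in\mathbb R^V$ be the $P$-conditional expectation of $Y$ after $j$ queries. The terminal rectangles partition the current one, so the argument for (2) applies conditionally. It gives
$$U_{j,v}\le\frac{w_v'(D_v)}{w_v(D_v)}-1.\tag{11}$$
Call a state of positive $P$-probability *bad* if $w_v'(D_v)<w_v(D_v)/2$ for some $v$, and *good* otherwise. At a bad state, (11) implies $\|U_j\|_2>1/2$. By Doob's maximal inequality,
$$P(\text{a bad state is reached})\le2\mu.\tag{12}$$

**A process that dominates $w'$.** Define a law $Q$ as follows. Until the first bad state, each query is answered positively with probability $q=\max(p,p')$. From then on, we use $q=p$. If $p=0$, the hypothesis on the edges gives $p'=0$. If $p=1$, then $q=1$. Hence $Q$ is absolutely continuous with respect to $P$.

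Let $F=n$ if a bad state is reached, and $F=|A_\infty|$ otherwise. We claim that
$$\mathbb E_QF\ge\sigma(S;w').\tag{13}$$

For a state of positive $w'$-probability, let $\Phi$ be the conditional expectation of $|A_\infty|$ under $w'$. When both are defined, $\Phi(\mathrm{yes})\ge\Phi(\mathrm{no})$. To see this, couple all parents other than $Z_v$. A node that is active after a negative answer has a chain of parents leading to $S$. This chain either avoids $v$ or passes through $v$, which is active after a positive answer. In both cases the node is active after a positive answer.

We now show by backward induction that $\mathbb E_Q[F\mid\text{state}]\ge\Phi$ at every $Q$-reachable state where $\Phi$ is defined. This is clear at terminal states and once a bad state has been reached. Otherwise there are three cases.

- If $0<p'<1$, it follows from $q\ge p'$ and $\Phi(\mathrm{yes})\ge\Phi(\mathrm{no})$.
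- If $p'=1$, then $q=1$ and $\Phi=\Phi(\mathrm{yes})$.
- If $p'=0$, then $\Phi=\Phi(\mathrm{no})$. A positive answer is either impossible under $Q$ or leads to a bad state, where $F=n$.

This proves (13). Together with (12), it gives
$$\sigma(S;w')-\sigma(S;w)\le n\,\mathrm{TV}(P,Q)+2n\mu.\tag{14}$$

**The likelihood ratio.** We have $dQ/dP=\prod_j(1+\xi_j)$, where $\xi_j=0$ if $q=p$, and otherwise
$$\xi_j=\frac{q-p}{p(1-p)}\big(\mathbb I\{\mathrm{yes}\}-p\big).$$
These are martingale differences under $P$.

Consider a query about $v$ with $q>p$. The state is good and $0<p<1$. Set
$$y_1=\frac{w_v'(B)}{w_v(B)}-1,\qquad y_0=\frac{w_v'(D_v\setminus B)}{w_v(D_v\setminus B)}-1.$$
A direct calculation gives
$$0<q-p=p(1-p)(y_1-y_0)\frac{w_v(D_v)}{w_v'(D_v)}\le2p(1-p)(y_1-y_0).$$
After a positive answer, $C_v=B$. Since $y_1\le1$ by hypothesis, we then have $U_{j,v}=y_1$. After a negative answer, (11) gives $U_{j,v}\le y_0$. As $U$ is a martingale,
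$$|U_{j,v}-U_{j-1,v}|\ge(y_1-y_0)\,|\mathbb I\{\mathrm{yes}\}-p|.$$
Consequently, $|\xi_j|\le2\|U_j-U_{j-1}\|_2$ for every $j$.

**Conclusion.** Let $e_0,e_1,\dots$ be orthonormal vectors. The martingale with differences $\xi_j(e_0+e_j)$ is differentially subordinate to $3U$, because $2\sqrt2\le3$. Its final norm is
$$H=\sqrt{\Big(\sum_j\xi_j\Big)^2+\sum_j\xi_j^2}.$$
Fact 2 gives $P(2H\ge a)\le12\mu/a$.

If $H\le1/2$, then $\log(1+\xi_j)\ge\xi_j-\xi_j^2$ for all $j$. In that case $1-\prod_j(1+\xi_j)\le H+H^2\le2H$. In all cases, this difference is at most $1$. Therefore
$$\mathrm{TV}(P,Q)\le\mathbb E_P\min(1,2H)\le\zeta+\int_\zeta^1\frac{12\mu}a\,da=\zeta+12\mu\log(1/\zeta).$$
Substituting into (14) completes the proof. ∎

## E Proof of Theorem 1

**Failures.** We say that a failure occurs in any of the following cases.

- A conclusion of Proposition 2 is violated.
- A candidate has $\sum_vJ_v>\ell$. Since $\mathbb Ee^{\sum_vJ_v}\le e^{(e-1)/2}<3$, this has probability at most $3e^{-\ell}$ per candidate.
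- A simulated estimate has error above $n\eta$. By Hoeffding's inequality, this has probability at most $2e^{-2\ell}$ per candidate.
- An epoch starts without an earlier failure, but none of its candidates satisfies both Part 3 of Proposition 3 and the oracle guarantee. Each candidate does so with probability at least $\beta\eta^2/5$. This case thus has probability at most $e^{-\ell}$ per epoch.

There are at most $T$ epochs and $O(T^2\ell/\beta)$ candidates. The total failure probability is therefore $O(1/T)$. Let $\mathcal H_t$ be the history up to and including the choice of $S_t$. Let $\mathfrak E_t\in\mathcal H_t$ be the event that no failure has occurred so far.

**The kept candidate.** Suppose that $\mathfrak E_t$ holds, and let the current epoch have started at $t_0$. We have $M_{v,t}\succeq M_{v,t_0}$ and $\det M_{v,t}\le2\det M_{v,t_0}$. Hence $M_{v,t}\preceq2M_{v,t_0}$.

By Proposition 3 and the selection rule, the kept candidate satisfies
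$$\sigma(S_t;w^+)\ge\alpha\sigma^\star-n\varepsilon,\qquad\sum_v\kappa_v\le\varepsilon,\qquad\max_v\|\tilde w_v-w_v^\star\|_{M_{v,t}}\le\rho,\tag{15}$$
for deterministic values $\varepsilon\ge1/T$ and $\rho\ge\max_vr_v$ with
$$\varepsilon\lesssim\ell^2\eta,\qquad\rho\lesssim\sqrt{\ell nm}.$$
For the middle inequality of (15), we used $\sum_v\rho_v^2\lesssim\ell m(m+n\ell)\lesssim\ell^2m^2$ and $N\ge m^2/\eta$.

**The gap in one round.** Define $w'\in\mathcal W$ by $w'_{uv}=\min(w^+_{uv},2w^\star_{uv})$. Since $w^+_{uv}\le\max(0,\tilde w_{uv})$, this moves a mass of at most $\kappa_v$ to the slack of $v$. Thus
$$\|w_v'-w_v^+\|_1\le2\kappa_v,\qquad\|w_v'-\tilde w_v\|_1\le4\kappa_v.$$
By (1), (15) and Proposition 4 with $\zeta=1/T$,
$$\alpha\sigma^\star-\sigma(S_t;w^\star)\lesssim n\varepsilon+n\ell\,\mathrm{Bonus}(S_t;w^\star,w').\tag{16}$$

Let $C=C_{v,t}$ and $b=\rho\|a_C\|_{M_{v,t}^{-1}}$. By (15), $|\tilde w_v(C)-w_v^\star(C)|\le b$. Hence
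$$|Y_v|\le\min\Big(1,\frac b{w_v^\star(C)}\Big)+\frac{|w_v'(C)-\tilde w_v(C)|}{w_v^\star(C)}.$$
Applying (2) to the measure $|w'_v-\tilde w_v|$ bounds the conditional expectation of the second term by $4\kappa_v$. For the first term, (9) and $\rho\ge r_v$ give
$$\min\Big(1,\frac b{w_v^\star(C)}\Big)\le\frac{3b}{w_v^\star(C)+2b}\le\frac{3b}{\omega_{v,t}}=3\rho\|x_{v,t}\|_{M_{v,t}^{-1}}.$$
Set $g_t=\big(\sum_v\|x_{v,t}\|^2_{M_{v,t}^{-1}}\big)^{1/2}$. The triangle inequality yields, on $\mathfrak E_t$,
$$\mathrm{Bonus}(S_t;w^\star,w')\le3\rho\,\mathbb E[g_t\mid\mathcal H_t]+4\varepsilon.\tag{17}$$

**Summing over rounds.** If no failure ever occurs, (5) and Cauchy–Schwarz give $\sum_tg_t\lesssim\sqrt{m\ell T}$. In all cases $g_t\le\sqrt n$. Hence $\mathbb E\sum_tg_t\lesssim\sqrt{m\ell T}$.

The forced rounds cost at most $n^2N$. Rounds outside $\mathfrak E_t$ cost $O(n)$ in expectation altogether. From (16) and (17),
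$$R_{T,\alpha}\lesssim n^2N+n\ell\varepsilon T+n\ell\rho\sqrt{m\ell T}.\tag{18}$$
We have $n^2N\le2n\eta T$ and $n\eta T=n^{3/2}m\sqrt T$. Substituting the values of $\varepsilon$ and $\rho$ gives $R_{T,\alpha}\lesssim\ell^3n^{3/2}m\sqrt T$.

Finally, every epoch after the first is triggered by a doubling of some determinant. In the absence of failures, (5) bounds the number of epochs by $O(m\ell)$. Each uses $O(\ell/(\beta\eta^2))$ oracle calls, for a total of $O(\ell^2T/(\beta nm))$. ∎

## F Proof of Theorem 2

The claim is again immediate if $\eta>1/2$. Otherwise $nN\le2\eta T\le T$. Proposition 2 and Part 2 of Proposition 3 hold for any value of $N\ge1$.

Suppose that (4) holds at the start of an epoch, so that $w^\star\in\mathcal C$. Except with probability $e^{-\ell}$, one of the returned pairs has spread at least $\alpha\sigma^\star$. Every returned vector satisfies $w^+=\tilde w$ and $\rho_v\le2r_v$. Therefore
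$$\sum_v\kappa_v\lesssim\ell m/N\le\ell\eta.$$

The simulation errors are controlled as in Appendix E. Outside failures of total probability $O(1/T)$, condition (15) thus holds with $\varepsilon\lesssim\ell\eta$ and $\rho\lesssim\sqrt{\ell n}$. The derivation of (18) used only (15) and the conclusions of Proposition 2, including (9). It gives $R_{T,\alpha}\lesssim\ell^2n^{3/2}\sqrt{mT}$. ∎
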